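\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tl}{\overline{\Phi}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Time-uniform hypercontractivity in the Gaussian space
and its sharp logarithmic losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_t=\ex[f(B_1)\mid\mathcal F_t]$, where $B$ is a Brownian motion.
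Hariya and Watanabe derived from the Bou\'e--Dupuis formula the
exponential hypercontractivity $\ex[e^{M_t/t}]\le1$, for each fixed
$0<t\le1$ and each integrable $f(B_1)$ with $\ex[e^{f(B_1)}]=1$. We
determine how far this and Nelson's inequality can be made uniform in
$t$. The supremum of $M_t/t$ reaches $\la$ with probability at most
$e^{1-\la}$, and the bound $e^{-\la}$ is false. For Nelson's inequality
there is a transition at $p=2$. Under $\ex[|f(B_1)|^p]\le1$, the largest
probability that $|M_t|^{1+(p-1)/t}$ ever exceeds $e^\la$ is, for
$\la\ge1$, of exact order $e^{-\la}$ if $p>2$, $\la^{1/3}e^{-\la}$ if
$p=2$, and $\la^{1/4}e^{-\la}$ if $1<p<2$. For the corresponding maximal
function of the Ornstein--Uhlenbeck semigroup we prove a weak-type
inequality without loss for every $p>1$. All constants are independent
of the dimension.
\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion in $\R^d$ with augmented
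filtration $\{\mathcal F_t\}$, and let $\ga$ be the law of $B_1$. For
$f\in L^1(\ga)$ and $0<t\le1$, put
\[
 T_tf(x)=\int_{\R^d}f\bigl(\sqrt t\,x+\sqrt{1-t}\,y\bigr)\,\ga(dy),
 \qquad
 M_t=\ex[f(B_1)\mid\mathcal F_t]=T_tf\bigl(B_t/\sqrt t\bigr).
\]
Thus $M$ is a continuous martingale, $T_sT_t=T_{st}$, and
$Q_s=T_{e^{-2s}}$ is the Ornstein--Uhlenbeck semigroup. Nelson's
theorem \cite{nel}, which Neveu \cite{nev} reproved by stochastic
calculus, says that for $1<p<\infty$ and $\|f\|_p\le1$,
\begin{equation}\label{nelson}
 \ex\bigl[|M_t|^{q_t}\bigr]\le1,\qquad q_t:=1+\frac{p-1}{t}.
\end{equation}
It has an exponential variant. Under the assumption
\[
 \text{(E)}\qquad f\in L^1(\ga)\quad\text{and}\quad
 \int_{\R^d}e^f\,d\ga=1,
\]
one has
\begin{equation}\label{ehc}
 \ex\bigl[e^{M_t/t}\bigr]\le1,\qquad 0<t\le1.
\end{equation}
The two statements are equivalent to each other and to the logarithmic
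Sobolev inequality; see Gross \cite{gro}, Bakry--\'Emery \cite{be} and
Hariya \cite{har}. Hariya and Watanabe \cite[Proposition~3.2]{hw}
obtained \eqref{ehc} from the Bou\'e--Dupuis formula \cite{bd} by
stretching a drift on $[0,t]$ over $[0,1]$. For this, $t$ has to be
fixed in advance.

Our purpose is to find out what remains true when $t$ may depend on the
path. At a fixed time, both \eqref{nelson} and \eqref{ehc} give the tail
bound $e^{-\la}$ at level $e^\la$. Doob's inequality extends such a
bound, up to a constant, only to intervals on which $\log t$ varies by
$O(1/\la)$, because the exponent has to be frozen. This loses a factor
$\la$ on $[1/2,1]$ and gives nothing on $(0,1]$. Our first result is
that, for \eqref{ehc}, the true loss is at most a factor $e$.

\begin{thm}\label{t1}
For every $f$ satisfying {\rm(E)} and every $\la>0$,
\begin{equation}\label{e1}
 \pr\Bigl(\sup_{0<t\le1}\frac{M_t}{t}\ge\la\Bigr)\le e^{1-\la}.
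\end{equation}
There is no $\la>0$ for which the right-hand side can be replaced by
$e^{-\la}$. Moreover, there are an $f$ satisfying {\rm(E)} and a
stopping time $0<\tau\le1$ with $\ex[e^{M_\tau/\tau}]=\infty$.
\end{thm}

In spite of the equivalence at fixed times, Nelson's inequality behaves
differently. Set
\[
 \alpha=\alpha(p):=
 \begin{cases}
 1/4&\text{if }1<p<2,\\ 1/3&\text{if }p=2,\\ 0&\text{if }2<p<\infty.
 \end{cases}
\]
The following is our main theorem.

\begin{thm}\label{t2}
For every $1<p<\infty$ there are constants $c_p,C_p>0$ such that, for
all $d\ge1$ and $\la\ge1$,
\[
 c_p\,\la^{\alpha}e^{-\la}\le
 \sup_{\|f\|_p\le1}\pr\Bigl(\sup_{0<t\le1}|M_t|^{q_t}>e^\la\Bigr)
 \le C_p\,\la^{\alpha}e^{-\la}.
\]
\end{thm}

At a fixed time, $M_t$ has the same law as $T_tf$ under $\ga$. The
suprema do not, and for the semigroup the losses disappear.

\begin{thm}\label{t3}
For every $1<p<\infty$ there is a constant $C_p$ such that, for all
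$d\ge1$, $\la>0$ and $\|f\|_p\le1$,
\begin{equation}\label{e3}
 \ga\Bigl(\sup_{s>0}|Q_sf|^{1+(p-1)e^{2s}}>e^\la\Bigr)\le C_pe^{-\la}.
\end{equation}
There is also an absolute constant $C$ such that, under {\rm(E)},
\begin{equation}\label{e4}
 \ga\Bigl(\sup_{s>0}e^{2s}Q_sf>\la\Bigr)\le Ce^{-\la}.
\end{equation}
\end{thm}

\begin{rem}
(1) The three cases of Theorem~\ref{t2} correspond to the position of
the time $t=p-1$ at which $q_t=2$. It lies inside $(0,1)$, at the
endpoint $1$, or beyond it. Our examples produce the loss near this time.

\noindent(2) Neither \eqref{e3} nor \eqref{e4} has a strong-type
counterpart. Take $d=1$, with $f(x)=e^{x-p/2}$ in the former and
$f(x)=x-1/2$ in the latter. For large $x$, the suprema equal
$e^{x^2/2}$ and $x^2/2$, respectively, and $e^{x^2/2}$ is not
$\ga$-integrable at infinity.

\noindent(3) For affine $f$, time inversion turns $e^{M_t/t}$ into an
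exponential martingale, and Ville's inequality gives \eqref{e1} with
$e^{-\la}$. By Theorem~\ref{t1}, the best constant for general $f$ lies
in $(1,e]$. We do not determine it.
\end{rem}

Maximal inequalities for $Q$ with a fixed exponent are well developed.
They include Stein's theorem \cite{ste}, the weak type $(1,1)$ estimates
of Sjögren \cite{sjo} and Casarino--Ciatti--Sjögren \cite{ccs}, and the
complex-time results of \cite{gmmst}. In another direction, Eldan--Lee
\cite{el} and Lehec \cite{leh} improve Markov's inequality for $Q_sf$ at
a fixed time by a logarithmic factor. Lemma~\ref{locc} below is a
time-integrated estimate in a similar spirit. To our knowledge, maximal
inequalities with the moving exponent $q_t$ have not been obtained
before.

Theorem~\ref{t1} is proven in Section~\ref{s2}. Section~\ref{s3}
contains the proof of Theorem~\ref{t2}, with the examples in
Subsection~\ref{slow} and the upper bound in Subsection~\ref{sup}. In
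Section~\ref{s4} we combine the estimates of Subsection~\ref{sup} with
complex hypercontractivity to obtain Theorem~\ref{t3}.

\medskip
Norms $\|\cdot\|_p$ refer to $\ga$. We write
$\Ent(X)=\ex[X\log X]-\ex[X]\log\ex[X]$, and likewise for functions on
$(\R^d,\ga)$. The standard normal tail is denoted by $\tl$ and the
density of $N(0,\sigma^2)$ by $G_\sigma$. The constants in $\lesssim$,
$\asymp$ and $O(\cdot)$, and those called $C$, depend on $p$ only. The
same applies to the threshold in the phrase ``for large $\la$''.

\section{Proof of Theorem~\ref{t1}}\label{s2}

We use the entropy inequality: if $X\ge0$ is bounded, $Y$ is integrable
and $\ex[e^Y]\le1$, then
\begin{equation}\label{ent}
 \ex[XY]\le\Ent(X).
\end{equation}
It converts \eqref{ehc} into the familiar decay of entropy.

\begin{lem}\label{ldecay}
Let $0<s<t$, let $a\ge0$ be bounded and $\sigma(B_s)$-measurable, and let
$b=\ex[a\mid B_t]$. Then $t\Ent(b)\le s\Ent(a)$.
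\end{lem}

\begin{proof}
We may assume that $a$ is bounded away from $0$ and $\ex[a]=1$. By
\eqref{ehc} and Brownian scaling,
$Y=(t/s)\ex[\log b\mid\mathcal F_s]$ satisfies $\ex[e^Y]\le1$. Hence
$\Ent(b)=\ex[a\log b]=(s/t)\ex[aY]\le(s/t)\Ent(a)$.
\end{proof}

The next proposition extends this decay to stopping times.

\begin{prop}\label{pstop}
Let $0<t_1<\dots<t_n=1$, and let $\tau$ be a stopping time with values
in $\{t_1,\dots,t_n,\infty\}$. If $A=\{\tau\le1\}$ has probability
$m>0$, then
\[
 \Ent\bigl(\pr(A\mid B_1)\bigr)\le\Bigl(1+\log\frac1m\Bigr)\ex[\tau;A].
\]
\end{prop}

\begin{proof}
Put $A_0=\emptyset$, $A_k=\{\tau\le t_k\}$, $m_k=\pr(A_k)$, and
\[
 a_k=\pr(A_k\mid B_{t_k}),\qquad b_k=\pr(A_{k-1}\mid B_{t_k}).
\]
We have $0\le b_k\le a_k\le1$, and $x\log x$ has derivative at most $1$
on $(0,1]$. So $\ex[a_k\log a_k]-\ex[b_k\log b_k]\le m_k-m_{k-1}$, that
is,
\[
 \Ent(a_k)\le\Ent(b_k)+\int_{m_{k-1}}^{m_k}\log\frac1u\,du.
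\]
Here $b_1=0$. For $k\ge2$, the Markov property gives
$b_k=\ex[a_{k-1}\mid B_{t_k}]$, and then
$t_k\Ent(b_k)\le t_{k-1}\Ent(a_{k-1})$ by Lemma~\ref{ldecay}. Multiplying
by $t_k$ and summing, we get
\[
 \Ent(a_n)\le\int_0^m\chi(u)\log\frac1u\,du,
\]
where $\chi=t_k$ on $(m_{k-1},m_k]$. Since $\chi$ is nondecreasing and
$\log(1/u)$ is decreasing, Chebyshev's integral inequality bounds this by
\[
 \int_0^m\chi(u)\,du\cdot\frac1m\int_0^m\log\frac1u\,du
 =\ex[\tau;A]\Bigl(1+\log\frac1m\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $0<\la'<\la$, and let $\tau$ be the first $t_k$ with
$M_{t_k}>\la't_k$. By optional stopping and \eqref{ent},
\[
 \la'\ex[\tau;A]\le\ex[M_\tau;A]=\ex\bigl[f(B_1)\pr(A\mid B_1)\bigr]
 \le\Ent\bigl(\pr(A\mid B_1)\bigr).
\]
Proposition~\ref{pstop} yields $\pr(A)\le e^{1-\la'}$. Taking finer and
finer dyadic grids and then letting $\la'\uparrow\la$, we obtain
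\eqref{e1}.

For the examples it suffices to take $d=1$. Fix $\la>0$. For $K>0$, let
$f=\la$ on $(x_K,\infty)$ and $f=-K$ elsewhere, with $x_K$ determined by
(E). Then $x_K$ has a finite limit as $K\to\infty$. The event
$\{B_1>x_K\}$, on which $M_1=\la$, has probability at least
$e^{-\la}-e^{-K}$. Moreover,
\[
 M_{1/2}=\la-(\la+K)\tl\bigl(\sqrt2(B_{1/2}-x_K)\bigr)
\]
is at least $\la/2$ if $B_{1/2}-x_K\ge R_K:=\sqrt{\log(2+2K/\la)}$. The
event
\[
 \{R_K\le B_{1/2}-x_K\le R_K+1,\ B_1-B_{1/2}\le-R_K-1\}
\]
is disjoint from $\{B_1>x_K\}$ and has probability $K^{-2+o(1)}$. Hence
the left-hand side of \eqref{e1} exceeds $e^{-\la}$ for large $K$.

Finally, let $f(x)=x-1/2$, so that $M_t=B_t-1/2$. Let $\tau$ be the
minimum of $1$ and the first time $B$ hits $1$. Then
\[
 \ex\bigl[e^{M_\tau/\tau}\bigr]\ge
 \int_0^1e^{1/(2t)}\frac{e^{-1/(2t)}}{\sqrt{2\pi t^3}}\,dt=\infty.
 \qedhere
\]
\end{proof}

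\section{Proof of Theorem~\ref{t2}}\label{s3}

Multiples of indicator functions, observed at $t=1$, show that the
supremum over $f$ in Theorem~\ref{t2} is at least $e^{-\la}$. This
settles the lower bound for $p>2$. It also shows that only large $\la$
need be considered. For $f\ge0$ with $\|f\|_p\le1$, we write
\[
 \ell_t=q_t\log T_tf,
\]
so that $\int e^{\ell_t}d\ga\le1$ by \eqref{nelson}.

For $1<p\le2$ we need further notation. Put
\[
 \vt=p-1,\qquad
 \eta=\begin{cases}\frac12\min\{\vt,1-\vt\}&\text{if }p<2,\\
 \frac12&\text{if }p=2,\end{cases}
 \qquad t_*=\vt-\eta.
\]
Then $q_{t_*}>2$, and $p\le q_t\le3$ on $[t_*,1]$. When $d=1$, we use the
classical conjugation of the Mehler kernel to a convolution
(cf.\ \cite{wei}). Write $f(y)=(2\pi)^{1/(2p)}e^{y^2/(2p)}F(y)$, so that
$\int_\R F^p\,dy=\|f\|_p^p$. Completing the square gives, for $t<1$,
\begin{equation}\label{conv}
 T_tf(x)=(2\pi)^{1/(2p)}\sqrt{\frac p{\vt+t}}\;e^{x^2/(2q_t)}\,
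 (G_{\sigma_t}*F)(\kappa_tx),
\end{equation}
where
\[
 \sigma_t^2=\frac{p(1-t)}{\vt+t},\qquad
 \kappa_t=\frac{p\sqrt t}{\vt+t},\qquad
 \frac{d\kappa_t}{dt}=\frac{p(\vt-t)}{2\sqrt t\,(\vt+t)^2}.
\]
In particular, for $t_*\le t<1$,
\begin{equation}\label{orders}
 e^{\ell_t(x)}\asymp e^{x^2/2}(G_{\sigma_t}*F)(\kappa_tx)^{q_t},\qquad
 \sigma_t^2\asymp1-t,\qquad
 \Bigl|\frac{d\kappa_t}{dt}\Bigr|\asymp|t-\vt|.
\end{equation}

\subsection{Lower bound}\label{slow}

Since $f$ may depend on one coordinate only, it is enough to prove the
following.

\begin{prop}\label{plow}
Let $1<p\le2$ and $d=1$. For large $\la$ there is a bounded, compactly
supported $f\ge0$ with $\|f\|_p=1$ such that
\[
 \pr\Bigl(\sup_{0<t<1}M_t^{q_t}>e^\la\Bigr)\gtrsim\la^\alpha e^{-\la}.
\]
\end{prop}

We need an elementary form of a classical crossing estimate
(cf.\ \cite{pic}).

\begin{lem}\label{lcross}
For $x>0$ and $I=[a,b)\subset(0,1)$,
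\[
 \pr\bigl(B_t=x\sqrt t\text{ for some }t\in I\bigr)
 \ge\Bigl(\frac{|I|x^2}{16}-1\Bigr)\tl(x).
\]
\end{lem}

\begin{proof}
Put $U_t=B_t/\sqrt t$. For $s<t\le1$, the correlation $\rho=\sqrt{s/t}$
of $U_s$ and $U_t$ satisfies $(1-\rho)/(1+\rho)\ge(t-s)/4$. As
$e^{y^2/2}\tl(y)$ is decreasing,
\[
 \pr(U_s>x,\,U_t>x)\le\pr(U_s+U_t>2x)
 =\tl\Bigl(x\sqrt{\tfrac2{1+\rho}}\Bigr)\le\tl(x)e^{-x^2(t-s)/8}.
\]
Thus the Lebesgue measure $Z$ of $\{t\in I:U_t>x\}$ satisfies
$\ex[Z]=|I|\tl(x)$ and $\ex[Z^2]\le16|I|\tl(x)/x^2$. By the Schwarz
inequality, $\pr(Z>0)\ge|I|x^2\tl(x)/16$. If $Z>0$ and $U_a\le x$, then
$U$ takes the value $x$ on $I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plow}]
Set
\[
 \ve=\la^{-\alpha},\qquad I=[\vt-\ve,\vt),\qquad w=\sqrt\la\,\ve^2.
\]
If $p<2$ then $w=1$, and if $p=2$ then $w=\la^{-1/6}=\sqrt\ve$. In both
cases \eqref{orders} provides $R=R(p)$ such that, for large $\la$,
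\[
 \sigma_t+2\sqrt\la\,|\kappa_t-\kappa_\vt|\le Rw,\qquad t\in I.
\]
For $x\in[\sqrt\la,2\sqrt\la]$, to be chosen below, define $f$ by
\[
 F=(2Rw)^{-1/p}\,\mathbf 1_{[\kappa_\vt x-Rw,\ \kappa_\vt x+Rw]}.
\]
For $t\in I$, the support of $F$ contains
$[\kappa_tx-\sigma_t,\kappa_tx+\sigma_t]$, whence
$(G_{\sigma_t}*F)(\kappa_tx)\ge\frac12(2Rw)^{-1/p}$. Since $w\le1$ and
$p\le q_t\le3$, there is $c_1=c_1(p)>0$ with
\[
 e^{\ell_t(x)}\ge c_1e^{x^2/2}/w,\qquad t\in I.
\]
Choose $x$ so that $c_1e^{x^2/2}=2we^\la$. For large $\la$, it lies in
the required range. Then $M_t^{q_t}>e^\la$ whenever $t\in I$ and
$B_t=x\sqrt t$. As $\ve x^2\to\infty$, Lemma~\ref{lcross} bounds the
probability in question from below by a constant multiple of
\[
 \ve x\,e^{-x^2/2}\asymp\frac{\ve\sqrt\la}{w}\,e^{-\la}
 =\la^\alpha e^{-\la}.\qedhere
\]
\end{proof}

\subsection{Upper bound}\label{sup}

\begin{prop}\label{pup}
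Let $1<p<\infty$ and $\|f\|_p\le1$. For large $\la$,
\[
 \pr\Bigl(\sup_{0<t\le1}|M_t|^{q_t}>e^\la\Bigr)
 \lesssim\la^\alpha e^{-\la}.
\]
\end{prop}

By continuity, the supremum may be restricted to $t<1$. We have
$|T_tf|\le T_t|f|$, and $f_n\to f$ in $L^p(\ga)$ implies
$T_tf_n(x)\to T_tf(x)$ for all $x$ and all $t<1$. By Fatou's lemma we
may therefore assume, here and in the proof of \eqref{e3}, that $f$ is
smooth, bounded together with its derivatives, and $\inf f>0$.

Put $r=\min\{p,4\}$. For an interval $I\subset(0,1]$, define the
occupation integral
\[
 \cO(\la;I)=\int_I\ga(\ell_t>\la)\,\frac{dt}t,\qquad
 \cO(\la)=\cO(\la;(0,1]).
\]

\begin{lem}\label{locc}
For large $\la$, we have $\cO(\la)\lesssim\la^{\alpha-1}e^{-\la}$.
\end{lem}

We first deduce the proposition from this lemma.

\begin{proof}[Proof of Proposition~\ref{pup}]
Let $s_k=e^{-k/\la}$, and let $E_k$ be the event that
$M_s>e^{\la/q_s}$ for some $s\in[s_{k+1},s_k]$. Note that
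\begin{equation}\label{qq}
 \frac1{q_s}\ge\frac st\cdot\frac1{q_t},\qquad 0<s\le t\le1.
\end{equation}
On $E_0$ we thus have $\sup_sM_s^p>e^{\la-1}$, so
$\pr(E_0)\le e^{1-\la}$ by Doob's inequality.

Let $k\ge1$ and fix $t\in[s_k,s_{k-1}]$. On $E_k$, \eqref{qq} gives
$M_s>e^{(\la-2)/q_t}$ for some $s\le t$. The function
\begin{equation}\label{psi}
 \psi(m)=\bigl(e^{-(\la-3)/r}m^{q_t/r}-1\bigr)_+,\qquad m\ge0,
\end{equation}
is convex, and $\psi(M_s)>1/r$ for that $s$. By Doob's inequality,
\[
 \pr(E_k)\le r\,\ex[\psi(M_t)]
 =\int_0^\infty e^{y/r}\ga(\ell_t>\la-3+y)\,dy.
\]
Averaging over $t\in[s_k,s_{k-1}]$ against $\la\,dt/t$ and summing over
$k$, we get
\[
 \sum_{k\ge1}\pr(E_k)\le\la\int_0^\infty e^{y/r}\cO(\la-3+y)\,dy.
\]
Since $r>1$, Lemma~\ref{locc} completes the proof.
\end{proof}

Lemma~\ref{locc} rests on two estimates. The first handles the times at
which $q_t$ stays above $2$. It is a variation on Gross's
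differentiation argument \cite{gro}, with the exponential function bent
at the level $\la$.

\begin{lem}\label{lbig}
If $p>2$, then $\cO(\la)\le C_r\la^{-1}e^{-\la}$ for $\la\ge2$, where
$C_r$ depends only on $r$.
\end{lem}

\begin{proof}
Let $\mu=\la-1$ and $\beta=r/(2\sqrt{r-1})$. Note that $\beta>1$. Define
$k(y)=e^y$ and $\varphi(y)=e^{y/2}$ for $y\le\mu$, and
\[
 k(y)=e^{\mu+2(y-\mu)/r},\qquad
 \varphi(y)=e^{\mu/2}\bigl\{1+\beta(e^{(y-\mu)/r}-1)\bigr\}
 \qquad\text{for }y>\mu.
\]
For $q\ge r$ and $y\ne\mu$,
\begin{equation}\label{kphi}
 k'-\frac kq\ge4\Bigl(1-\frac1q\Bigr)(\varphi')^2.
\end{equation}
Indeed, equality holds for $y<\mu$. For $y>\mu$ we have
$4(\varphi')^2=k/(r-1)$, so \eqref{kphi} reads
$2/r-1/q\ge(1-1/q)/(r-1)$. This is an equality at $q=r$, and it persists
for $q\ge r$ because $r>2$. Observe also that
\[
 \varphi-\sqrt k=(\beta-1)e^{\mu/2}\bigl(e^{(y-\mu)/r}-1\bigr)_+ .
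\]
Hence $\varphi^2-k$ is nonnegative, vanishes for $y\le\mu$, and is at
least $c_re^\la$ for $y>\la$, with $c_r>0$.

Let $\Theta(y)=\int_{-\infty}^yk$, so that $0\le\Theta(y)\le e^y$. With
$L=\Delta-x\cdot\nabla$, we have $t\,\partial_tT_tf=-\frac12LT_tf$, and
consequently
\[
 t\,\partial_t\ell_t=-\frac12\Bigl(L\ell_t+\frac{|\nabla\ell_t|^2}{q_t}\Bigr)
 -\Bigl(1-\frac1{q_t}\Bigr)\ell_t .
\]
As $k$ is locally Lipschitz, integration by parts and \eqref{kphi} give
\[
 t\frac d{dt}\int\Theta(\ell_t)\,d\ga\ge\Bigl(1-\frac1{q_t}\Bigr)
 \int\bigl\{2|\nabla(\varphi\circ\ell_t)|^2-\ell_tk(\ell_t)\bigr\}\,d\ga .
\]
By the logarithmic Sobolev inequality and \eqref{ent},
\[
 2\int|\nabla(\varphi\circ\ell_t)|^2d\ga\ge\Ent\bigl(\varphi(\ell_t)^2\bigr)
 \ge\int\ell_t\,\varphi(\ell_t)^2\,d\ga .
\]
Therefore
$t\frac d{dt}\int\Theta(\ell_t)\,d\ga\ge\frac12c_r\la e^\la\ga(\ell_t>\la)$.
Integrate against $dt/t$ and use $\int\Theta(\ell_1)\,d\ga\le1$.
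\end{proof}

The second estimate concerns $p\le2$. We call a closed interval
$I\subset[t_*,1)$ a \emph{block} if $|I|\le\dist(I,1)$, and we write
\[
 S=\dist(I,1),\qquad\delta=\dist(I,\vt).
\]
We shall use Borell's theorem \cite{bor}. If $A_1,A_2\subset\R^d$ are
Borel sets, and $A_1^*,A_2^*\subset\R$ are upper half-lines of the same
Gaussian measures, then
\begin{equation}\label{borell}
 \int_{A_1}T_t\mathbf 1_{A_2}\,d\ga\le
 \int_{A_1^*}T_t\mathbf 1_{A_2^*}\,d\ga,
\end{equation}
the right-hand side being taken in dimension one.

\begin{lem}\label{lblock}
Let $1<p\le2$, $f\ge0$ and $\|f\|_p\le1$. For every block $I$ and every
$\la\ge1$,
\[
 \cO(\la;I)\lesssim e^{-\la}\Bigl(\frac1\la+
 \min\Bigl\{\frac{|I|}{\sqrt{\la S}},\frac1{\la\delta}\Bigr\}\Bigr).
\]
\end{lem}

\begin{proof}
Markov's inequality gives $\cO(\la;I)\lesssim Se^{-\la}$. So we may
assume that $\la S$, and hence $\la$, is large.

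\emph{Step 1: reduction to $d=1$.} Let $f^*$ be the nondecreasing
function on $\R$ with the same Gaussian distribution as $f$, and let
$\ell_t^*=q_t\log T_tf^*$. For $a>0$, apply \eqref{borell} to
$A_1=\{T_tf>a\}$ and to the level sets of $f$. This gives
\[
 \int(T_tf-a)_+\,d\ga\le\int_{A_1^*}(T_tf^*-a)\,d\ga
 \le\int(T_tf^*-a)_+\,d\ga .
\]
Taking $a=e^{(\la-1)/q_t}$ and using $e^{1/q_t}-1\ge1/q_t$, we obtain
\[
 \ga(\ell_t>\la)\le\int_0^\infty e^{y/p}\,\ga(\ell_t^*>\la-1+y)\,dy .
\]
As $p>1$, the assertion for $f^*$ implies the assertion for $f$.

\emph{Step 2: a bound at a fixed time.} Let $d=1$ and $t\in I$, so that
$\sigma_t\asymp\sqrt S$. By Jensen's inequality,
$(G_{\sigma_t}*F)^p\le G_{\sigma_t}*F^p\le1/\sigma_t$. Since
$0\le q_t-p\lesssim\sigma_t^2$, it follows that
$(G_{\sigma_t}*F)^{q_t-p}\lesssim1$. Thus, by \eqref{orders},
\begin{equation}\label{point}
 e^{\ell_t(x)}\lesssim e^{x^2/2}(G_{\sigma_t}*F^p)(\kappa_tx)
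 \lesssim e^{x^2/2}/\sqrt S .
\end{equation}
Define $\xi>0$ by $e^{\xi^2/2}=e^\la\sqrt\la\,S$. Then
$\xi\asymp\sqrt\la$ and $\ga(|x|>\xi)\lesssim e^{-\la}/(\la S)$.

Suppose that $\ell_t(x)>\la$ and $|x|\le\xi$. By \eqref{point},
$\xi^2-x^2\le\log(\la S)+C$. Hence $|x|\asymp\sqrt\la$ and
\[
 \xi-|x|\lesssim\frac{1+\log(\la S)}{\sqrt\la}\lesssim\sqrt S .
\]
For $|v|\lesssim\sigma$ we have $G_\sigma(z+v)\lesssim G_{2\sigma}(z)$
for all $z$. So, with $\pm$ the sign of $x$, \eqref{point} yields
\[
 \tl(|x|)\lesssim\frac{e^{-x^2/2}}{\sqrt\la}
 \lesssim\frac{e^{-\la}}{\sqrt\la}(G_{2\sigma_t}*F^p)(\pm\kappa_t\xi).
\]
Passing to the infimum of such $|x|$ for each sign, we conclude that
\begin{equation}\label{fixed}
 e^\la\ga(\ell_t>\la)\lesssim\frac1{\la S}
 +\frac1{\sqrt\la}\sum_\pm(G_{2\sigma_t}*F^p)(\pm\kappa_t\xi).
\end{equation}

\emph{Step 3: integration in time.} There is $\sigma\asymp\sqrt S$ with
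$G_{2\sigma_t}\lesssim G_\sigma$ for all $t\in I$. For every $y\in\R$,
\[
 \int_IG_\sigma(\pm\kappa_t\xi-y)\,dt\lesssim
 \min\Bigl\{\frac{|I|}{\sqrt S},\frac1{\sqrt\la\,\delta}\Bigr\}.
\]
The first bound uses $G_\sigma\le1/\sigma$. The second follows by a
change of variables, because for $\delta>0$ the function $\kappa$ is
monotone on $I$ with $|d\kappa_t/dt|\gtrsim\delta$. Now integrate
\eqref{fixed} over $I$, using $\int F^p\,dy\le1$, $|I|\le S$ and
$t\ge t_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{locc}]
By Lemma~\ref{lbig}, we may assume $p\le2$. For $t\le t_*$,
\begin{equation}\label{shift}
 T_tf=T_{t/t_*}(T_{t_*}f),\qquad
 q_t=1+\frac{q_{t_*}-1}{t/t_*},\qquad\|T_{t_*}f\|_{q_{t_*}}\le1 .
\end{equation}
Hence Lemma~\ref{lbig}, applied with $q_{t_*}>2$ in place of $p$, gives
$\cO(\la;(0,t_*])\lesssim\la^{-1}e^{-\la}$. The same bound holds on
$[1-2/\la,1]$ by Markov's inequality.

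We cover $[t_*,1-2/\la]$ by a family $\cI$ of blocks, and attach a weight
$\omega(I)$ to each of them.
\begin{itemize}
\item If $p=2$, take $[1-2S,1-S]$ for $S=2^{-j}\ge1/\la$, $j\ge2$. Here
$|I|=\delta=S$. Put
\[
 \omega(I)=\min\Bigl\{\sqrt{S/\la},\,\frac1{\la S}\Bigr\}.
\]
\item If $p<2$, take the \emph{outer} blocks $[1-2S,1-S]$ for
$S=2^{-j}(1-\vt-\eta)\ge1/\la$, $j\ge1$. They have $|I|=S$ and
$\delta\asymp1$. Add the \emph{inner} blocks obtained by cutting
$[\vt-\eta,\vt+\eta]$ at the points $\vt\pm2^{-j}\eta$ with $j\ge1$ and
$2^{-j}\ge\la^{-1/4}$. They have $S\asymp1$. The central one has length
$\asymp\la^{-1/4}$, and the others have $|I|=\delta\gtrsim\la^{-1/4}$.
For all these blocks put
\[
 \omega(I)=\frac S{\la|I|}.
\]
\end{itemize}
In every case, Lemma~\ref{lblock} gives
\begin{equation}\label{omega}
 \cO(\la;I)\le\cO(\la-3;I)\lesssim e^{-\la}\omega(I),\qquad I\in\cI .
\end{equation}
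For $p=2$, the weights decay geometrically on both sides of
$S\asymp\la^{-1/3}$, so their sum is $O(\la^{-2/3})$. For $p<2$, the
inner blocks contribute $O(\la^{-3/4})$ and the outer ones
$O(\la^{-1}\log\la)$. In both cases
$\sum_{I\in\cI}\omega(I)\lesssim\la^{\alpha-1}$.
\end{proof}

\section{Application to the Ornstein--Uhlenbeck maximal function}\label{s4}

We now prove Theorem~\ref{t3}. In the notation of Section~\ref{s3},
inequality \eqref{e3} asserts that
$\ga(\sup_{0<t<1}\ell_t>\la)\lesssim e^{-\la}$, and it suffices to treat
large $\la$. Doob's inequality is replaced by Stein's maximal theorem
\cite[Chapter~III]{ste}: for $1<\rho<\infty$,
\begin{equation}\label{stein}
 \Bigl\|\sup_{0<t<1}|T_tg|\Bigr\|_\rho\le C_\rho\|g\|_\rho,
\end{equation}
with $C_\rho$ depending only on $\rho$.

\begin{prop}\label{pbig}
Inequality \eqref{e3} holds for $p>2$, with a constant depending only on
$r=\min\{p,4\}$. Moreover, \eqref{e4} holds.
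\end{prop}

\begin{proof}
Let $\la\ge5$. We follow the proof of Proposition~\ref{pup}, with $E_k$
now the set on which $\ell_s>\la$ for some $s\in[s_{k+1},s_k]$. Jensen's
inequality and \eqref{stein}, applied with $\rho=2$ and $g=f^{p/2}$,
give $\ga(E_0)\le C_2^2e^{1-\la}$.

Let $k\ge1$ and $t\in[s_k,s_{k-1}]$, and define $\psi$ by \eqref{psi}.
At each point of $E_k$ there is $s\le t$ with
$1/r<\psi(T_sf)\le T_{s/t}(\psi(T_tf))$. Using \eqref{stein} and
$(a-1)_+^2\le(a^2-1)_+$ for $a\ge0$, we get
\[
 \ga(E_k)\le C_2^2r^2\int\psi(T_tf)^2\,d\ga
 \le2C_2^2r\int_0^\infty e^{2y/r}\ga(\ell_t>\la-3+y)\,dy .
\]
Average in $t$ and sum in $k$ as before. Since $2/r<1$,
Lemma~\ref{lbig} gives \eqref{e3}.

Now let $f$ satisfy (E), and put $g=e^{f/p}$ with $p\ge4$. Then
$\|g\|_p=1$. By Jensen's inequality, $T_tf>\la t$ implies
$(T_tg)^{q_t}>e^{\la(p-1)/p}$. So the left-hand side of \eqref{e4} is at
most an absolute constant times $e^{-\la(p-1)/p}$. Let $p\to\infty$.
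\end{proof}

For $p\le2$, intervals of length $1/\la$ would reproduce the loss
$\la^\alpha$. We avoid it by showing that $t\mapsto\ell_t(x)$, unlike a
Brownian path, usually stays near the level $\la$ for much longer than
$1/\la$ once it has reached it.

For bounded $f$, Mehler's formula extends $T_zf(x)$ holomorphically to
$\{|z|<1,\ \re z>0\}$ for every $x$. The operator $T_z$ multiplies the
$n$th Hermite component by $z^{n/2}$. Epperson's theorem \cite{epp} (see
also \cite[Section~1.2]{in}) states that, for $1<p\le\rho<\infty$,
\begin{equation}\label{epp}
 |p-2-z(\rho-2)|\le p-|z|\rho
 \quad\Longrightarrow\quad\|T_zf\|_\rho\le\|f\|_p .
\end{equation}
Let $1<p\le2$, and let $\cI$ be the family constructed in the proof of
Lemma~\ref{locc}. Put $1/q_z=z/(z+\vt)$ and
\[
 V(z,x)=e^{-\la/q_z}\,T_zf(x).
\]
For $I\in\cI$, set
\[
 h=h(I)=\begin{cases}
 c_0\sqrt{S/\la}&\text{if }p<2,\\
 c_0\min\{S,(\la S)^{-1/2}\}&\text{if }p=2,
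 \end{cases}
\]
where $c_0=c_0(p)\in(0,1)$ is small. Then $h\le c_0S$, and $h\le|I|$ for
large $\la$.

\begin{lem}\label{lcomplex}
If $c_0$ is small enough, then for every $I\in\cI$ and every complex $z$
with $\dist(z,I)\le4h$,
\[
 \int\bigl(|V(z,x)|-1\bigr)_+^p\,\ga(dx)\lesssim e^{-\la}.
\]
\end{lem}

\begin{proof}
Write $z=t+iy$. For small $c_0$ we have $t\ge t_*/2$ and
$S/2\le1-|z|\le1-t\le3S$. It suffices to find $\rho\in[p,C]$ that
satisfies the condition in \eqref{epp} and
\begin{equation}\label{rho}
 1/\rho\le\re(1/q_z)+O(1/\la).
\end{equation}
Indeed, the integral is then at most
$\int|V|^\rho\,d\ga\le e^{-\rho\la\re(1/q_z)}\lesssim e^{-\la}$.

For $p=2$, take $\rho=q_{|z|}=1+1/|z|$, for which the condition holds
with equality. We have
\[
 \re\frac1{q_z}=\frac12-\frac{1-|z|^2}{2|1+z|^2},\qquad
 |1+z|^2=(1+|z|)^2+O(y^2).
\]
Hence $1/\rho-\re(1/q_z)=O(Sh^2)=O(1/\la)$.

For $p<2$, take $\rho=q_t-\ve$ with $\ve=C_1h^2/S=C_1c_0^2/\la$. Since
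$\ve\le C_1c_0^2S$ and $q_t-p\gtrsim S$, we have $\rho\ge p$ and
$t\ve\le(1-t)/2$ as soon as $C_1c_0^2$ is small. Using $tq_t=t+p-1$, we
then find
\begin{align*}
 |p-2-z(\rho-2)|&=|1-t-t\ve+iy(\rho-2)|\le1-t-t\ve+Cy^2/S,\\
 p-|z|\rho&\ge1-t+t\ve-Cy^2,
\end{align*}
with $C$ independent of $C_1$ and $c_0$. As $|y|\le4h$, the condition in
\eqref{epp} holds if we first choose $C_1$ large and then $c_0$ small.
Finally, $1/\rho=1/q_t+O(\ve)$ and $\re(1/q_z)=1/q_t+O(y^2)$, which gives
\eqref{rho}.
\end{proof}

\begin{lem}\label{lmax}
For every $I\in\cI$,
\begin{equation}\label{blockmax}
 e^\la\,\ga\Bigl(\sup_{t\in I}\ell_t>\la\Bigr)\lesssim
 \frac{\omega(I)^{p/(p+1)}\,|I|^{1/(p+1)}}{h(I)} .
\end{equation}
\end{lem}

\begin{proof}
Choose $N\lesssim|I|/h$ points $z_j\in I$ such that every point of $I$ is
within $h$ of one of them. For $K\ge1$, let $D$ be the set of $x$ such
that $|V(z,x)|>2K$ for some $j$ and some $z$ with $|z-z_j|\le3h$. The
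function $(|V(\cdot,x)|-1)_+^p$ is subharmonic. Its maximum on
$|z-z_j|\le3h$ is therefore at most $16$ times its mean on
$|z-z_j|\le4h$. By Lemma~\ref{lcomplex} and Markov's inequality,
\[
 \ga(D)\lesssim NK^{-p}e^{-\la}.
\]
Let $x\notin D$, and suppose that $\ell_t(x)>\la$, that is, $V(t,x)>1$,
for some $t\in I$. Cauchy's estimate gives $|\partial_zV(z,x)|\le2K/h$
for $|z-t|\le h$. Hence $V(s,x)>1/2$, and so $\ell_s(x)>\la-3$, for all
$s$ in a subinterval of $I$ of length $h/(4K)$. By Fubini's theorem, the
set of such $x$ has measure at most $(4K/h)\,\cO(\la-3;I)$. Together
with \eqref{omega}, this shows that
\[
 e^\la\,\ga\Bigl(\sup_{t\in I}\ell_t>\la\Bigr)\lesssim
 \frac{|I|K^{-p}+K\omega(I)}h .
\]
Every $I\in\cI$ satisfies $\omega(I)\lesssim|I|$. We may thus take
$K\ge1$ with $K^{p+1}\asymp|I|/\omega(I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
By Proposition~\ref{pbig}, only \eqref{e3} for $p\le2$ remains. The
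times $t\le t_*$ are covered by \eqref{shift} and
Proposition~\ref{pbig}. For $t\ge1-2/\la$, \eqref{qq} shows that
$\ell_t>\la$ implies $T_tf>e^{(\la-2)/p}$, so these times are covered by
\eqref{stein} with $\rho=p$.

For the other times, we sum \eqref{blockmax} over $\cI$. If $p=2$, its
right-hand side is of order
\[
 (\la S)^{-1/3}\quad\text{for }\la^{-1}\le S\le\la^{-1/3},\qquad
 (S/\la)^{1/6}\quad\text{for }\la^{-1/3}\le S\le1.
\]
If $p<2$, then $\omega(I)\asymp h^2/|I|$, and the right-hand side is of
order $(h/|I|)^{(p-1)/(p+1)}$. Here $h/|I|\asymp(\la S)^{-1/2}$ with
$S\ge1/\la$ for the outer blocks, and
$h/|I|\asymp(\sqrt\la\,|I|)^{-1}$ with $|I|\gtrsim\la^{-1/4}$ for the
inner ones. In each case the sum consists of geometric series bounded
uniformly in $\la$. This proves \eqref{e3}.
\end{proof}

\end{document}
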